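# THE QUASIGRADIENT METHOD WITH GAUSSIAN PERTURBATIONS REDUCED IN STAGES: CONVERGENCE BEYOND STATIONARITY FOR COERCIVE LOCALLY LIPSCHITZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

UDC 519.85

Nurminskii [1] introduced the weakly convex functions and proved that the limit points of the quasigradient method are stationary. He assumed compact level sets and finitely many stationary values. A stationary point, however, may be a saddle or an inflection, and the assumption on the stationary values is hard to verify.

Here we add to the method a Gaussian perturbation, large compared with the step, which is reduced polynomially fast in stages of random length. For every locally Lipschitz function with compact level sets we prove that, if the stages are long enough and the steps small enough, the iterates almost surely approach a set from which no lower value can be reached without first going up. The values converge at a power rate. No condition of Sard type, definability, genericity or nondegeneracy of the saddles is needed. Under the hypotheses of [1], every limit point is a local minimizer. For $n\ge2$ we also find the exact exponent of the time that a stage must last. It depends only on the dimension $n$ and on the order of the remainder in the definition of weak convexity.

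The usual stationarity theorems assume a condition of Sard type [2], and for general Lipschitz functions stationarity can fail [3, 4]. Noise is known to exclude linearly unstable points [5]. This gives convergence to local minimizers for almost every linear perturbation of a definable function that is weakly convex [6] or subdifferentially regular [7]. Without regularity, bounded noise may fail to do so [8, 9], although Gaussian noise excludes certain sharp critical points [9]. For smooth functions, logarithmically slow reduction of the perturbation leads to global minima [10, 11]. Polynomial bounds are known for reaching approximate second-order stationary points [12] and under a local Polyak–Łojasiewicz condition [13]. These results do not cover arbitrary degenerate saddles at a polynomial rate.

**Definition 1.** Let $0\le\alpha\le1$. A function $f:E_n\to E_1$ is *weakly convex of order $\alpha$* if for every closed ball $\Omega$ there are a constant $\Lambda>0$ and vectors $g_x$, $|g_x|\le\Lambda$, such that

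$$f(y)-f(x)\ge(g_x,y-x)-\Lambda|y-x|^{1+\alpha},\qquad x,y\in\Omega. \tag{1}$$

Order 1 is the local form of weak convexity as the term is now generally used. The functions of order 0 are exactly the locally Lipschitz functions (take $g_x=0$), so they include the whole class of [1]. We write $G(h)=\{x:f(x)\le h\}$ and always assume that

$$G(h)\ \text{is compact for every }h. \tag{2}$$

**Definition 2.** A connected component $K$ of $G(h)$ is *terminal* if $f\equiv h$ on $K$.

This is the continuous analogue of the notion of local minimum that Hajek [14] used on graphs. Terminal components have two properties.

1. No path in $G(h)$ leads from $K$ to a lower value. In particular, every point of $K$ is stationary in the sense of Clarke, because at a nonstationary point $f$ strictly decreases along a segment.

2. If $f$ takes only finitely many values at its local minimizers, then every point of $K$ is a local minimizer.

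To prove the second property, suppose that $x_i\to x\in K$ and $f(x_i)<h$. Let $O_i$ be the component of the open set $\{f<h\}$ containing $x_i$. The minimum of $f$ on $\overline{O_i}$ is attained in $O_i$, at a local minimizer. It is therefore at most some $h'<h$ independent of $i$. A Hausdorff limit of a subsequence of the sets $\overline{O_i}$ is connected, lies in $G(h)$, and contains both $x$ and a point of $G(h')$. This contradicts the terminality of $K$.

We turn to the minimization of $f$ on $E_n$. Let $x^0$ be the initial point, $a=f(x^0)$ and $S=G(a+1)$. Let $g(x,\omega)$ be a measurable stochastic quasigradient, bounded uniformly in $x\in S$ and $\omega$, with

$$\mathbf E\,g(x,\omega)=\nabla f(x)\quad\text{for almost all }x\in S. \tag{3}$$

For the functions of [1], any Borel selection of quasigradients satisfies (3). Keeping the "jumps" of [1], we put

$$y^s=x^s-\rho\,g(x^s,\omega^s)+\sqrt{2\rho T}\,\xi^s,\qquad 
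x^{s+1}=\begin{cases}y^s,&y^s\in S,\\ x^0,&y^s\notin S.\end{cases} \tag{4}$$

Here the $\omega^s$ are copies of $\omega$ and the $\xi^s$ are standard normal vectors. The iterations are divided into stages $j=1,2,\dots$. In stage $j$ we use $T=T_j$ and $\rho=\rho_j$, where

$$T_j=2^{-j^2},\quad \rho_j=T_j^{\sigma},\quad N_j=\lceil T_j^{-\sigma-\tau}\rceil,\qquad \tau>0,\quad\sigma>2\tau+3. \tag{5}$$

The number of iterations in stage $j$ is uniformly distributed on $\{N_j+1,\dots,2N_j\}$. All these random elements are independent. The steps of stage $j$ thus add up to a quantity of order $T_j^{-\tau}$. We set

$$\kappa=1+\frac{2(n-1)}{1+\alpha}. \tag{6}$$

**THEOREM 1.** *Let $f$ be weakly convex of order $\alpha$, let (2), (3), (5) hold, and let $\tau>\kappa$. Then, with probability one, the method (4) makes finitely many jumps, and there is a (random) terminal component $K$, with value $f^*$, such that*

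$$\operatorname{dist}(x^s,K)\to0,\qquad |f(x^s)-f^*|\le s^{-1/(\sigma+\tau)+o(1)}. \tag{7}$$

*In particular, all limit points are stationary. If $f$ takes finitely many values at its local minimizers, all limit points are local minimizers.*

Thus $\tau>n$ suffices for order 1, and any $\tau>2n-1$ serves all locally Lipschitz functions satisfying (2).

**THEOREM 2.** *Let $n\ge2$ and $0\le\alpha\le1$, let (5) hold, and let $\tau<\kappa$. There exist a point $x^0$ and a continuously differentiable function $f$, weakly convex of order $\alpha$, satisfying (2) and having finitely many stationary values, with the following property. With positive probability the method (4), with $g=\nabla f$, has a limit point from which $f$ strictly decreases along a smooth arc.*

The case $\tau=\kappa$ is left open. We claim optimality neither for the restriction on $\sigma$ nor for the rate in (7). The perturbation in (4) is of Langevin type, so the theorems make no assertion about gradient noise of bounded variance alone.

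The proof of Theorem 1 bounds the total time spent at points from which one can descend after only a slight rise. The bound comes from a geometric inequality (Lemma 1). We apply it to a diffusion (Lemmas 2 and 3) and then pass to the method (Lemma 4).

Fix a closed ball $\Omega$ containing the unit neighborhood of $G(a+3)$. Let $L$ bound both the Lipschitz constant of $f$ on $\Omega$ and $|g(x,\omega)|$. Throughout, $T>0$ is sufficiently small, $B(x)$ is the closed ball of radius $T$ about $x$, and $|A|$ is the volume of $A$. The letters $C,c$ denote positive constants that do not depend on $T$ or on the points considered. Note that $\kappa\ge n$.

**LEMMA 1.** *Let $y,z$ lie in one component of $G(h)$, where $h\le a+2$. Let $u\ge0$ belong to the Sobolev space $H^1(E_n)$ and vanish on $B(z)$. Then every median $m$ of $u$ on $B(y)$ satisfies*

$$m^2\le C\,T^{1-\kappa}\int_{G(h+CT)}|\nabla u|^2dx. \tag{8}$$

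Estimates along paths, with a polynomial factor, go back to [11]. To obtain the exact power we use the reciprocity between the volumes of a convex body and its polar, an idea familiar from the approximation of convex bodies [15]. We also use Maz'ya's truncation argument.

*Proof.* Put $\ell=T^{1/(1+\alpha)}$ and $\mu=\Lambda T/\ell^2$. Then $\ell^2\le T\le\ell$, and $\Lambda t^{1+\alpha}\le\mu(\ell^2+t^2)$ for $t\ge0$. Define

$$\Phi(x)=2|x|^2+\sup_{w\in\Omega}\Big\{\frac{f(w)+(g_w,x-w)}{\mu}-|x-w|^2\Big\}.$$

The function $\Phi(x)-|x|^2$ is a supremum of affine functions whose slopes are bounded independently of $T$. By (1),

$$0\le\Phi(x)-2|x|^2-f(x)/\mu\le\ell^2,\qquad x\in\Omega. \tag{9}$$

For $x\in G(h)$ consider the approximate subdifferential

$$Q(x)=\{p:\ \Phi(x+v)\ge\Phi(x)+(p,v)-\ell^2\ \text{ for all }v\}$$

and the symmetric set

$$M(x)=\{v:\ |(p-p',v)|\le\ell^2\ \text{ for all }p,p'\in Q(x)\}.$$

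The sets $Q(x)$ are convex and compact, and they lie in a fixed ball. They have interior points because $\Phi$ is strongly convex. By John's theorem, $Q(x)$ contains an ellipsoid whose $n$-fold dilation about its center contains $Q(x)$. Passing to the polar ellipsoid, we get

$$|M(x)|\,|Q(x)|\ge c\,\ell^{2n}. \tag{10}$$

Take $p_0\in\partial\Phi(x)$ and $0\ne v\in M(x)$. The function $\psi(t)=\Phi(x+tv)-\Phi(x)-t(p_0,v)$ is convex, vanishes at 0, and satisfies $\psi(t)\ge t^2|v|^2$. The formula for the support function of an approximate subdifferential [16, §23] gives

$$\min_{t>0}\frac{\psi(t)+\ell^2}{t}=\max_{p\in Q(x)}(p-p_0,v)\le\ell^2.$$

The minimizing $t$ is therefore at least 1, and $\psi(1)\le\psi(t)/t\le\ell^2$. In particular, $|v|\le\ell$. Adding the bounds on $\psi(1)$ for $v$ and $-v$ and using (9), we find

$$f(x+v)+f(x-v)\le2f(x)+4\Lambda T.$$

So at least one of the points $x\pm v$ belongs to the set $A(x)=(x+M(x))\cap G(h+2\Lambda T)$. By (10),

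$$|A(x)|^{-1}\le C\ell^{-2n}|Q(x)|. \tag{11}$$

Call $x,x'\in G(h)$ adjacent if $Q(x)\cap Q(x')\ne\emptyset$. For $p$ in this intersection, both points lie within $\ell$ of the minimizer of $\Phi-(p,\cdot)$. Hence $|x-x'|\le2\ell$. A subgradient at $x$ belongs to $Q(x')$ for all $x'$ near $x$, so every point is adjacent to all sufficiently close ones.

By connectedness there is a chain $z=x_1,\dots,x_k=y$ of successively adjacent points of $G(h)$. Take a shortest one. Then $Q(x_i)\cap Q(x_l)=\emptyset$ for $|i-l|\ge2$, so that $\sum|Q(x_i)|\le C$. Put $A_0=B(z)$, $A_i=A(x_i)$ for $1\le i\le k$, and $A_{k+1}=B(y)$. From (11) and $T\ge\ell^2$ we obtain

$$\sum_{i=0}^{k+1}|A_i|^{-1}\le C\ell^{-2n}. \tag{12}$$

A segment joining $A_i$ to $A_{i+1}$ has length at most $4\ell$. Applying (1) from any of its points to its two ends shows that it lies in $W=G(h+CT)$.

Let $A'\subset A_i$ and $A''\subset A_{i+1}$ occupy at least half of the respective volumes. Let $\zeta',\zeta''$ be independent and uniformly distributed on them. For $0\le t\le1$ the point $(1-t)\zeta'+t\zeta''$ has density at most $2^n/\min(|A'|,|A''|)$. Integration along the segments therefore gives

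$$|\mathbf E\,w(\zeta'')-\mathbf E\,w(\zeta')|^2\le R_i\int_W|\nabla w|^2dx,\qquad R_i=C\ell^2\big(|A_i|^{-1}+|A_{i+1}|^{-1}\big), \tag{13}$$

first for smooth $w$ and then for all $w\in H^1(E_n)$.

Let $m_i$ be a median of $u$ on $A_i$, with $m_0=0$ and $m_{k+1}=m$. Put $\bar m_i=\max_{l\le i}m_l$. If $\bar m_{i+1}>\bar m_i$, the truncation $w=\min(\max(u,\bar m_i),\bar m_{i+1})$ equals $\bar m_i$ on at least half of $A_i$ and $\bar m_{i+1}$ on at least half of $A_{i+1}$. By (13),

$$(\bar m_{i+1}-\bar m_i)^2\le R_i\int_{W\cap\{\bar m_i<u<\bar m_{i+1}\}}|\nabla u|^2dx.$$

These domains of integration are disjoint. Cauchy's inequality yields $m^2\le(\sum R_i)\int_W|\nabla u|^2dx$. By (12), $\sum R_i\le C\ell^{2-2n}=CT^{1-\kappa}$, which proves (8).

From now on we replace $f$ by $\min(f,a+3)$, which is $L$-Lipschitz on all of $E_n$. Outside $S$ we put $g(x,\omega)=\nabla f(x)$, and zero where the gradient does not exist. This changes neither the method nor the sets in (8). Consider the diffusion

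$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2T}\,dW_t,$$

where $W_t$ is a Wiener process. We need the following standard facts about it.

The process is strong Markov and symmetric with respect to $\pi=e^{-f/T}dx$. When it is killed on leaving a bounded open set $D$, its Dirichlet form is $T\int|\nabla u|^2d\pi$ on $H^1_0(D)$ [17, §4.4]. In the variables $x/T$, $t/T$ its generator is the Laplacian plus a drift bounded by $L$. Aronson's estimate [18] therefore gives, for the transition density $p_t$,

$$p_T(x,y)\le CT^{-n}\exp(-c|x-y|^2/T^2). \tag{14}$$

It follows that $p_t\le CT^{-n}$ for $t\ge T$. By symmetry,

$$p_t(x,y)\le CT^{-n}e^{(f(x)-f(y))/T},\qquad t\ge T. \tag{15}$$

We set

$$t_*=5T^{-\tau},\qquad\delta=T\ln(1/T),\qquad H=(2L+2n+2\tau+1)\delta.$$

We call an event negligible if its probability is $O(T^k)$ for every $k$. By the Gaussian tail bound, outside a negligible event

$$|X_t-X_{iT}|\le\delta\quad\text{whenever }\ iT\le t\le(i+1)T,\ \ iT\le t_*. \tag{16}$$

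**LEMMA 2.** *If $X_0=x\in S$, the probability that $f(X_t)\ge f(x)+H-L\delta$ for some $t\le t_*$ is at most $CT^{n+\tau}$.*

*Proof.* Suppose that (16) holds and that this level is reached. Let $iT$ be the last multiple of $T$ before it is first reached. Then $X_{iT}\in\Omega$ and $f(X_{iT})\ge f(x)+(2n+2\tau+1)\delta$, so $i\ge1$. By (15), for each $i$ this has probability at most $CT^{n+2\tau+1}$. There are at most $5T^{-\tau-1}$ values of $i$, and the assertion follows.

Let $U=U_T$ be the set of those $x\in S$ for which the component of $G(f(x)+T)$ containing $x$ meets $G(f(x)-2H)$. Passing to Hausdorff limits shows that $U$ is closed.

**LEMMA 3.** *If $X_0=x\in S$, then $\int_0^{t_*}\mathbf P(X_t\in U)\,dt\le CT^{-\kappa}$.*

*Proof.* Cover $U$ by at most $CT^{-n}$ balls $B(y)$ with $y\in U$. It suffices to bound the mean time spent in each of them by $CT^{n-\kappa}$.

Fix $y$, and choose $z\in G(f(y)-2H)$ in the same component of $G(f(y)+T)$ as $y$. The set $Z=G(f(y)-2H+LT)$ contains $B(z)$. To pass from $Z$ to $B(y)$ the process must rise by at least $H$. By Lemma 2 and the strong Markov property, the mean time spent in $B(y)$ after hitting $Z$ and before $t_*$ is at most $Ct_*T^{n+\tau}\le CT^n$.

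To estimate the time before hitting $Z$, let $D$ be an arbitrarily large open ball with $Z$ removed. Let $u(x)$ be the mean time spent in $B(y)$ before leaving $D$, starting from $x$. Then $u\in H^1_0(D)$, $u=0$ outside $D$, and

$$TI=\int_{B(y)}u\,e^{(f(y)-f)/T}dx,\qquad\text{where }\ I=\int|\nabla u|^2e^{(f(y)-f)/T}dx. \tag{17}$$

By (14) there is a normal distribution $\nu$, with mean $y$ and covariance $CT^2$ times the identity, such that $p_T(x,w)\,dw\le C\nu(dw)$ for all $x\in B(y)$. Its density is at least $cT^{-n}$ on $B(y)$. Since $f$ is Lipschitz, the density is everywhere at most $CT^{-n}e^{(f(y)-f)/T}$. Put $\bar u=\int u\,d\nu$. The Gaussian Poincaré inequality gives

$$\int(u-\bar u)^2d\nu\le CT^2\int|\nabla u|^2d\nu\le CT^{2-n}I.$$

If $m$ is a median of $u$ on $B(y)$, then $\nu\{u\le m\}\ge c$. Hence $\bar u\le m+C(T^{2-n}I)^{1/2}$. We apply Lemma 1 with $h=f(y)+T$, and then (17), whose right side is at most $CT^n\bar u$. This gives

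$$\bar u^2\le CT^{1-\kappa}I\le CT^{n-\kappa}\bar u.$$

For $x\in B(y)$ the Markov property now yields $u(x)\le T+C\bar u\le CT^{n-\kappa}$. Stopping the process on reaching $B(y)$ extends this bound to every $x$. The bound does not depend on $D$, so letting the radius of the ball tend to infinity completes the proof.

Now let $\rho=T^\sigma$, $N=\lceil T^{-\sigma-\tau}\rceil$ and $\varepsilon=\min\{1,(\sigma-2\tau-3)/2\}$. Note that $(2N+1)\rho\le t_*$. By the *free sequence* we mean the method without jumps,

$$Y_{k+1}=Y_k-\rho\,g(Y_k,\omega^k)+\sqrt{2\rho T}\,\xi^k.$$

**LEMMA 4.** *Let $Y_0=X_0=x\in S$. Then:*

*a) for $k\le2N$, the laws of $Y_k$ and $X_{k\rho}$ differ in total variation by at most $CT^\varepsilon$;*

*b) with probability at least $1-CT^\varepsilon$, the polygonal line $Y_0Y_1\dots Y_{2N}$ lies in $G(f(x)+H)$;*

*c) $\sum_{k\le2N}\mathbf P(Y_k\in U)\le CN(T^\varepsilon+T^{\tau-\kappa})$.*

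The underlying estimate for the Euler scheme with a bounded measurable drift is due to Bencheikh and Jourdain [19]. We prove the version we need, with a random $g$.

*Proof.* Pass to the variables $x/T$, $t/T$. The step becomes $\eta=\rho/T$, and the drift $b=-\mathbf Eg$ is bounded by $L$. Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le1$, and put $u_t=e^{t\Delta}\varphi$. Its spatial derivatives of order $l\le3$ are bounded by $Ct^{-l/2}$. Itô's formula gives

$$\mathbf E\varphi(X_t)=u_t(x)+\int_0^t\mathbf E\,(b,\nabla u_{t-r})(X_r)\,dr. \tag{18}$$

Let $d(t)$ be the total variation distance between the laws of $X_t$ started at $x$ and at $x'$. By (18),

$$d(t)\le C|x-x'|t^{-1/2}+C\int_0^t(t-r)^{-1/2}d(r)\,dr.$$

Substituting this inequality into itself and applying Gronwall's lemma, we get $d(t)\le C|x-x'|t^{-1/2}$ for $t\le1$. Also, $d$ is nonincreasing. Taking $x'=X_r$ and averaging, we find

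$$\|\operatorname{law}X_{t+r}-\operatorname{law}X_t\|\le C\sqrt{\eta/\min(t,1)},\qquad0\le r\le\eta. \tag{19}$$

Let $k\le k_0=\lceil1/\eta\rceil$. Telescoping, integrating out the normal increments and using Taylor's formula, we have

$$\begin{aligned}\mathbf E\varphi(Y_k)-u_{k\eta}(x)&=\sum_{i<k}\mathbf E\big[u_{(k-i)\eta}(Y_i-\eta g(Y_i,\omega^i))-u_{(k-i)\eta}(Y_i)\big]\\&=\eta\sum_{i<k}\mathbf E\,(b,\nabla u_{(k-i)\eta})(Y_i)+O(\eta\ln(1/\eta)).\end{aligned}$$

In (18), with $t=k\eta$, we make two replacements on each interval $i\eta\le r<(i+1)\eta$. Replacing $\nabla u_{t-r}$ by $\nabla u_{(k-i)\eta}$ causes a total error of at most

$$C\int_0^\infty\min(r^{-1/2},\eta r^{-3/2})\,dr\le C\sqrt\eta.$$

By (19), replacing next $X_r$ by $X_{i\eta}$ causes an error of at most

$$C\sqrt\eta\sum_{i<k}(k-i)^{-1/2}(i+1)^{-1/2}\le C\sqrt\eta.$$

Thus the distance $e_k$ between the laws of $Y_k$ and $X_{k\eta}$ satisfies

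$$e_k\le C\sqrt\eta+C\sqrt\eta\sum_{i<k}(k-i)^{-1/2}e_i.$$

The same Gronwall argument gives $e_k\le C\sqrt\eta$ for $k\le k_0$, uniformly over all initial points in $E_n$.

Return to the original variables and divide the iterations into blocks of length $k_0$. There are at most $CT^{-\tau-1}$ blocks. By the Markov property, the joint laws of the two processes at the ends of the blocks preceding $k$, and at $k$ itself, differ by at most $CT^{-\tau-1}\sqrt\eta\le CT^\varepsilon$. This proves a).

Outside a negligible event, $Y$ stays within $\delta$ of its position at the beginning of each block. Together with Lemma 2 and the comparison of joint laws, this proves b).

For $k_0\le k\le2N$, a) and (19) give

$$\mathbf P(Y_k\in U)\le\frac1\rho\int_{k\rho}^{(k+1)\rho}\mathbf P(X_t\in U)\,dt+CT^\varepsilon.$$

Summing, and using Lemma 3 and $k_0\le2T/\rho$, we obtain c).

*Proof of Theorem 1.* Let $z^j$ be the last point of stage $j$, and let $H_j$ be the value of $H$ for $T=T_j$. Think of stage $j$ as run for $2N_j$ iterations, with its actual length drawn afterwards.

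Until the first jump the stage follows a free sequence from $z^{j-1}$. Between the first and second jumps it follows a free sequence from $x^0$. With probability at least $1-CT_j^\varepsilon$ both sequences have property b), and then there is no second jump, since $H_j<1$. Applying c) to both sequences and averaging over the length of the stage, we get

$$\mathbf P(z^j\in U_{T_j})\le C(T_j^\varepsilon+T_j^{\tau-\kappa}).$$

These bounds are summable in $j$. So, with probability one, for all large $j$ property b) holds in stage $j$ and $z^j\notin U_{T_j}$.

If a jump occurs in a sufficiently late stage $j$, then all subsequent points $y^s$ satisfy $f(y^s)\le a+\sum_{i\ge j}H_i<a+1$, and no further jump occurs. The number of jumps is therefore finite.

For large $j$ let $K_j$ be the component of $G(f(z^j)+T_j)$ containing $z^j$. Since $z^j\notin U_{T_j}$,

$$f(z^j)-2H_j<f\le f(z^j)+T_j\quad\text{on }K_j. \tag{20}$$

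By (5), $H_{j+1}+T_{j+1}\le T_j$ for large $j$. Property b) then shows that the whole of stage $j+1$ lies in $K_j$, and that $K_{j+1}\subset K_j$.

The intersection $K$ of these nested compact connected sets is nonempty, compact and connected, and $\operatorname{dist}(x^s,K)\to0$. By (20), $f$ has a constant value $f^*$ on $K$, and $f^*\le f(z^j)+T_j$. A connected subset of $G(f^*)$ that meets $K$ is therefore contained in every $K_j$. Thus $K$ is a component of $G(f^*)$, and it is terminal.

If $s$ belongs to stage $j+1$, then $s\le CT_{j+1}^{-\sigma-\tau}$, while (20) gives

$$|f(x^s)-f^*|\le2H_j+T_j=T_{j+1}^{1-o(1)}.$$

This proves (7). The remaining assertions are properties 1 and 2 of terminal components.

*Proof of Theorem 2.* We construct a valley that winds ever more densely onto a hypersurface. We then show that the method can neither cross the walls of the valley nor reach its end.

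If $\alpha=0$, we may replace it by a small positive number for which still $\tau<\kappa$. So let $\alpha>0$, and put $d=n-1$. For an integer $m\ge2$ put $q=(m+1)(1+\alpha)$. Since $(q+2dm)/(q+2)\to\kappa$ as $m\to\infty$, we can fix $m$ and $\gamma$ such that

$$\frac{\tau}{q+2dm}<\gamma<\frac1{q+2}. \tag{21}$$

Embed the torus $(\mathbb R/\mathbb Z)^d$ in $E_n$ as a smooth hypersurface. In a collar about it take coordinates $(\theta_1,\dots,\theta_d,r)$, $|r|\le r_0$, where $r_0<1$ is small. For $r>0$ and real lifts $\theta_i$ of the angles, put

$$\varphi_1=\theta_1-r^{-m},\qquad\varphi_i=\theta_i-\theta_{i-1}^{\,i/(i-1)}\quad(2\le i\le d),\qquad V=\sum\varphi_i^2.$$

We call *the tube* the set of points that have lifts with $V<1/4$. Such lifts are unique, since the conditions $|\varphi_i|<1/2$ determine them one after another. Hence $\theta_i$ and $V$ are smooth real functions in the tube, and $(\varphi,r)$ are coordinates there.

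In the tube $\theta_i\asymp r^{-im}$ and $|\nabla\theta_i|\le C$. Moreover,

$$c\,r^{-m}\sqrt V\le|\nabla V|\le Cr^{-m-1},\qquad|\nabla^2V|\le Cr^{-2m-2}. \tag{22}$$

The upper bounds follow by differentiation. The lower bound follows, by induction on $i$, from

$$\partial_rV=2mr^{-m-1}\varphi_1,\qquad\partial_{\theta_i}V=2\varphi_i-2\,\frac{i+1}{i}\,\theta_i^{1/i}\varphi_{i+1}\quad(i<d).$$

Let $\chi$ be smooth, with $\chi(0)=0$, $\chi'>0$ on $[0,1/16)$ and $\chi=1$ on $[1/16,\infty)$. In the collar define

$$f=\begin{cases}r^q(1+\chi(V))&\text{in the tube},\\2r^q&\text{at the other points with }r>0,\\-|r|^q&\text{for }r\le0.\end{cases}$$

For $r\ne0$ this function is smooth and has no critical points; in the tube this is seen in the coordinates $(\varphi,r)$. By (22), $|\nabla f|\le C|r|^{(m+1)\alpha}$ and $|\nabla^2f|\le C|r|^{(m+1)(\alpha-1)}$. We use the second bound for pairs of points at distance less than $|r|^{m+1}$, where $|r|$ is the larger of the two values, and the first bound for the other pairs. It follows that $\nabla f$ is Hölder continuous with exponent $\alpha$.

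Extend $f$ smoothly outside the collar so that it equals $|x|^2$ for large $|x|$ and its new critical points are nondegenerate. Then $f$ has the regularity and finiteness properties stated in the theorem. Take $x^0$ on the torus, so that $a=0$.

Since $m\ge2$, for small $r_0$ it follows from (22) that

$$(\nabla f,\nabla V)\ge r^q\chi'(V)|\nabla V|^2-Cr^{q-1}|\nabla V|\ge c\,r^q|\nabla V|^2\quad\text{if }\ \tfrac1{64}\le V\le\tfrac1{32}. \tag{23}$$

Let $D_j$ be the part of the tube where $V<v_j$, $\theta_d<b_j$ and $f<h_j$, with

$$v_j=\frac1{32}-\sum_{i>j}T_i^\gamma,\qquad b_j=T_j^{-dm\gamma},\qquad h_j=\frac{r_0^q}2-\sum_{i>j}H_i.$$

For large $j$ this is a nonempty open subset of $S$ whose closure is a compact subset of the tube, and $r\ge cT_j^\gamma$ on it. We claim that the diffusion with $T=T_j$, started in $D_{j-1}$, leaves $D_j$ before time $t_*$ with probability at most $CT$. There are three ways to leave. An exit with $f=h_j$ is covered by Lemma 2.

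Consider an exit with $V=v_j$. Put $\lambda=T^{-2\gamma}$ and $\Psi=e^{\lambda(V-v_{j-1})}$. At the points of $D_j$ where $V\ge v_{j-1}$, relations (21)–(23) give

$$T\Delta\Psi-(\nabla f,\nabla\Psi)\le\lambda\Psi|\nabla V|^2\big(T\lambda+CTr^{-2}-cr^q\big)\le0.$$

Elsewhere in $D_j$ we have $\Psi\le1$, and the left side is at most $T^{-C}$. Initially $\Psi\le1$, while at such an exit $\Psi=\exp(T^{-\gamma})$. By Dynkin's formula this exit is negligible.

Consider finally an exit with $\theta_d=b$, where $b=b_j$. Since $b_{j-1}<b/2$, the process must first reach a point $x\in D_j$ with $\theta_d=b/2$. There $f(x)\le CT^{q\gamma}$. Restart the process at $x$, and put

$$A'=D_j\cap\{\theta_d\le0.6b\},\qquad A''=D_j\cap\{\theta_d\ge0.9b\}.$$

If (16) holds and the exit occurs, then $X_T\in A'$ and $X_{iT}\in A''$ for some $i\ge2$ with $iT\le t_*$, both before the process leaves $D_j$.

We use the Davies–Gaffney argument [20]. Let $u_t$ be the result of applying the semigroup killed outside $D_j$ to the indicator of $A''$. For $\beta>0$ put $J(t)=\int e^{-2\beta\theta_d}u_t^2\,d\pi$. Then

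$$J'(t)=-2T\int\big(\nabla u_t,\nabla(e^{-2\beta\theta_d}u_t)\big)\,d\pi\le CT\beta^2J(t).$$

Since $f\ge0$ on $D_j$, we have $\pi(D_j)\le C$. Hence $\int_{A'}u_t\,d\pi\le C\exp(CT\beta^2t_*-0.3\beta b)$ for $t\le t_*$. We minimize over $\beta$ and use (15) at time $T$. For each $i$ the probability in question is then at most

$$CT^{-n}\exp\Big(\frac{f(x)}T-\frac{cb^2}{Tt_*}\Big)\le CT^{-n}\exp\big(CT^{q\gamma-1}-cT^{\tau-2dm\gamma-1}\big).$$

By (21), $\tau-2dm\gamma<q\gamma<1$. So this exit is also negligible, and the claim is proved.

By Lemma 4, a) and b), if $z^{j-1}\in D_{j-1}$, then with probability at least $1-CT_j^\varepsilon$ stage $j$ has no jump and $z^j\in D_j$. For any large $j_0$ the event $z^{j_0}\in D_{j_0}$ has positive probability, because the last perturbation of the stage has an everywhere positive density. Hence, with positive probability, $z^j\in D_j$ for all $j\ge j_0$ and there are no jumps after stage $j_0$.

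It remains to show that $f(z^j)\to0$ almost surely on this event. Fix $0<h<1$. Let $\zeta$ be smooth and nondecreasing, constant on $(-\infty,h/2]$ and on $[2,\infty)$, with $\zeta'=1$ on $[h,1]$. The function $\zeta(f)$ has bounded second derivatives, so the free sequence satisfies

$$\mathbf E\zeta(f(Y_{k+1}))\le\mathbf E\zeta(f(Y_k))-\rho\,\mathbf E\big[\zeta'(f)|\nabla f|^2\big](Y_k)+C\rho T.$$

On the compact part of the collar where $h\le f\le1$, the gradient is bounded away from zero. Summing over $k$, we find that stage $j$ ends in this part, without a jump, with probability at most $C(T_j^\tau+T_j)$, where $C$ depends on $h$. By the Borel–Cantelli lemma this happens only finitely often.

Thus $f(z^j)\to0$, and the limit points of $\{z^j\}$ lie on the torus. From each of them $f=-|r|^q$ strictly decreases along the coordinate arc $r\le0$. This proves Theorem 2.

**Remark.** The finiteness assumption in the last assertion of Theorem 1 cannot be omitted, even for infinitely differentiable functions of one variable.

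Let $f_0\ge0$ be smooth, satisfy (2), and vanish exactly on the Cantor set $P\subset[0,1]$. Let it be strictly monotone on each half of every gap of $P$ and on the two outer rays. Assume $f_0\le1/2$ on $[-1,2]$, and take $x^0=3$ and exact gradients. The terminal components of $f_0$ are the points of $P$. By Theorem 1 the method converges to one of them. With positive probability this point is a limit of other points of $P$ from one particular side, say the left. (For the right side, change the sign of $\psi$ below.)

Let $\psi_k$ be smooth, supported in $[-1,2]$ and locally constant near $P$. Let it equal 0 on the part of $P$ to the left of the $k$th gap and 1 on the rest of $P$. The method visits the support of $\psi_k'$ only finitely often. Hence $Z_k^2=\sum_s(\rho/T)\,\psi_k'(x^s)^2$ is almost surely finite, where $\rho,T$ are the parameters of step $s$.

Choose $c_k>0$ so small that $\psi=\sum c_k\psi_k$ is smooth, $|\psi|\le1/2$, and $\sum c_k|Z_k|<\infty$ almost surely. Passing from $f_0$ to $f_0+\psi$ leaves $S$ unchanged and shifts the normal variables $\xi^s$ by an almost surely square-summable sequence. The likelihood ratio of the two runs therefore has an almost surely positive limit. So an event of positive probability for $f_0$ also has positive probability for $f_0+\psi$. But $f_0+\psi$ is strictly increasing on $P$. With positive probability, the method applied to it converges to a point that is not a local minimizer.

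## LITERATURE CITED

1. E. A. Nurminskii, "The quasigradient method for the solving of the nonlinear programming problems," Kibernetika, No. 1, 122–125 (1973).
2. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," Found. Comput. Math., 20 (2020).
3. A. Daniilidis and D. Drusvyatskiy, "Pathological subgradient dynamics," SIAM J. Optim., 30 (2020).
4. R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," Math. Oper. Res., 47 (2022).
5. R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," Ann. Probab., 18 (1990).
6. P. Bianchi, W. Hachem, and S. Schechtman, "Stochastic subgradient descent escapes active strict saddles on weakly convex functions," Math. Oper. Res., 49 (2024).
7. D. Davis, D. Drusvyatskiy, and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," Found. Comput. Math., 26 (2026).
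8. J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions," arXiv:2610.11298 (2026).
9. S. Li and J. Hu, "Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance," arXiv:2610.07777 (2026).
10. S. B. Gelfand and S. K. Mitter, "Recursive stochastic algorithms for global optimization in $R^d$," SIAM J. Control Optim., 29 (1991).
11. R. Holley, S. Kusuoka, and D. Stroock, "Asymptotics of the spectral gap with applications to the theory of simulated annealing," J. Funct. Anal., 83 (1989).
12. Y. Zhang, P. Liang, and M. Charikar, "A hitting time analysis of stochastic gradient Langevin dynamics," Proc. Conference on Learning Theory (2017).
13. Y. Gong, N. He, and Z. Shen, "Poincaré inequality for local log-Polyak–Łojasiewicz measures: non-asymptotic analysis in low-temperature regime," arXiv:2501.00429 (2025).
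14. B. Hajek, "Cooling schedules for optimal annealing," Math. Oper. Res., 13 (1988).
15. S. Arya, G. D. da Fonseca, and D. M. Mount, "Optimal area-sensitive bounds for polytope approximation," Proc. Symposium on Computational Geometry (2012).
16. R. T. Rockafellar, Convex Analysis, Princeton University Press (1970).
17. M. Fukushima, Y. Oshima, and M. Takeda, Dirichlet Forms and Symmetric Markov Processes, 2nd ed., de Gruyter (2011).
18. D. G. Aronson, "Non-negative solutions of linear parabolic equations," Ann. Scuola Norm. Sup. Pisa, 22 (1968).
19. O. Bencheikh and B. Jourdain, "Convergence in total variation of the Euler–Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise," SIAM J. Numer. Anal., 60 (2022).
20. E. B. Davies, "Heat kernel bounds, conservation of probability and the Feller property," J. Anal. Math., 58 (1992).
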